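# Sharp Generalization Bounds for Learned Warm Starts of Fixed-Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warm-start network is trained by running $k$ steps of a fixed-point algorithm on $N$ problems, and is deployed with $t\ge k$ steps. We determine how far its test residual can exceed its training residual. For averaged operators, the PAC-Bayes theorem of Sambharya, Hall, Amos, and Stellato gives a gap of order $(Nt)^{-1/4}$. We improve this to $\min\{(N(t-k+1))^{-1/2},t^{-1/2}\}$, with a faster decay in the number of steps for proximal gradient descent. We also show that the whole residual curve generalizes: the squared gaps, summed over all steps, are $O(1/N)$. Finally, we prove matching lower bounds for contractive, linearly convergent, averaged, and proximal gradient operators.

## 1 Introduction

Many solvers treat a family of problems, indexed by a parameter $\theta\in\Theta\subseteq\mathbf R^d$, as instances of

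$$\text{find } z\in\mathbf R^p \quad\text{such that}\quad z=T_\theta(z),$$

and iterate $z^{s+1}=T_\theta(z^s)$. Throughout, each $T_\theta$ has a fixed point. Progress after $t$ steps from $z$ is measured by the residual

$$\ell_\theta^t(z)=\|T_\theta^{t+1}(z)-T_\theta^t(z)\|.$$

**Learned warm starts.** Sambharya, Hall, Amos, and Stellato [1] predict the initial point with a neural network $h_w(\theta)$. Given independent samples $\theta_1,\dots,\theta_N$ from a distribution $Q$, the risk and empirical risk are

$$R^t(w)=\mathbf E_{\theta\sim Q}\,\ell^t_\theta(h_w(\theta)),\qquad \hat R^t(w)=\frac1N\sum_{i=1}^N\ell^t_{\theta_i}(h_w(\theta_i)).$$

The main case of their Theorem 2 states that, with probability at least $1-\delta$,

$$R^t(w)\le \hat R^t_\gamma(w)+O\left(C_{\gamma/2}(t)\sqrt{\frac{c/\gamma^2+\log(LN/\delta)}{N}}\right).\tag{1}$$

Here $L$ is the depth and $c$ is a norm-based complexity. The marginal risk $\hat R^t_\gamma$ maximizes each training residual over a ball of radius $\gamma$ around the warm start, and $C_{\gamma/2}(t)$ bounds the residuals on balls of radius $\gamma/2$. (The printed theorem also divides the logarithm by $\gamma^2$. We quote the form that their Lemma 1 yields.)

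**The role of the iterations.** Suppose the operators are averaged and the warm starts are within $D$ of a solution. Put $\varepsilon=\sqrt{c/N}$ and ignore confidence terms. Using $\hat R^t_\gamma\le\hat R^k+2\gamma$ and optimizing $\gamma$, bound (1) gives

$$R^t-\hat R^k\lesssim \sqrt{D\varepsilon}\;t^{-1/4}.$$

A Lipschitz contraction argument, combined with the worst-case convergence rate, improves this to $\min\{\varepsilon,D/\sqrt t\}$. That estimate benefits from the data or from the iterations, but not from both. We show that the two benefits multiply: for $t\ge2k$, the gap is $O(\varepsilon/\sqrt t)$.

**Our contributions.** Theorem 2 contains (1) as a special case, and allows the margin $\gamma$ to be replaced by the $t-k$ extra steps. For four operator classes, Theorems 3 and 7 then identify the worst-case gap, as summarized in Table 1. The complexity $\chi$ in the table satisfies $\chi^2=O(c)$. For averaged operators, Theorem 5 bounds the entire series $\sum_{t\ge0}(R^t-\hat R^t)^2$, at the order that the Lipschitz argument gives for one term.

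*Table 1. Transfer constants (Section 4.1) and worst-case gaps at fixed confidence, for $D\le\chi$. Here $\kappa=\alpha/(1-\alpha)$. The last column omits constants depending on $\alpha$ or $\beta$. The lower bounds hold in the range stated in Theorem 7.*

| Operators | $\lambda_{k,t}$ | Order of $R^t-\hat R^k$ |
|---|---|---|
| $\beta$-contractive | $2\beta^t$ | $\beta^t\min\{\chi/\sqrt N,\ D\}$ |
| non-expansive and $\beta$-linearly convergent | $\dfrac{4\beta^{t-k}}{1-\beta}$ | $\min\{\beta^{t-k}\chi/\sqrt N,\ \beta^tD\}$ |
| $\alpha$-averaged | $\sqrt{\dfrac{\kappa}{t-k+1}}$ | $\min\left\{\dfrac{\chi}{\sqrt{N(t-k+1)}},\dfrac D{\sqrt{t+1}}\right\}$ |
| proximal gradient | $\dfrac4{t-k+1}$ | $\min\left\{\dfrac{\chi}{\sqrt N\,(t-k+1)},\dfrac D{t+1}\right\}$ |

**Notation.** Vector norms are Euclidean. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. We write $x_+=\max\{x,0\}$ and $r_\theta(z)=\operatorname{dist}(z,\operatorname{fix}T_\theta)$, and drop $\theta$ when discussing a single operator. The letter $C$ denotes absolute constants that may change between lines. All functions of $\theta$ that we integrate are assumed measurable.

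**Outline.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives the upper bounds. Section 5 gives their consequences for the number of steps, and the lower bounds. The two longer proofs are in Appendix A.

## 2 Related work

**Guarantees for warm starts.** Before [1], the same authors gave a Rademacher bound with a factor $\beta^k$ for Douglas–Rachford splitting [2]. Our contractive upper bound is of that type, and we include it for completeness. The arXiv version of [2] argues from linear convergence. Theorem 7 shows that this property and non-expansiveness alone cannot give that factor.

For averaged operators, Lemma 7 of [1] has a factor that decays with the extra steps. It uses the distance to the solution set in place of the training residual, and together with (1) it gives the rate $N^{-1/4}$. Pan et al. [3] bound the memory needed by nearest-neighbor warm starts for projected gradient descent. Their criterion is worst-case accuracy over $\Theta$, whereas ours is the generalization gap.

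**Guarantees for learned optimizers.** Sambharya and Stellato [4] obtain numerical PAC-Bayes certificates for randomized weights at a given iteration count. Häusner et al. [5] prove a fixed-horizon PAC-Bayes bound for learned alternating minimization, and Li and Beeson [6] give Rademacher bounds for learning solver iterates. We study deterministic predictors, and determine the optimal joint dependence on $N$, $k$, and $t$.

**Complexity of networks.** Bound (1) adapts Neyshabur et al. [7]. Related results include [8] and a recent width-free bound for scalar outputs [9]. Our contribution concerns the operator. The network estimate that we need, Lemma 1, uses standard tools and is close in spirit to Maurer's chain rule [10].

**Operator theory and lower bounds.** Lemma 4 telescopes a textbook inequality [11]. Lemma 6 is a discrete form of Brezis's regularization estimate [12, Théorème 3.2], proved with one-step inequalities like those of Taylor and Bach [13]. Storing labels in exponentially many separated vectors is an idea of Feldman [14], also used for networks in [15]. Bauschke and Tung [16] use the Gaussian kernel to build an orbit of a firmly non-expansive map. Our Lemma 9 uses that kernel to move a whole family of orbits into a bounded set.

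## 3 Warm-start framework

### 3.1 An illustrative example

Let $T$ be soft thresholding on $\mathbf R$ at level $\omega$, so that $\ell^t(z)=\min\{\omega,(|z|-t\omega)_+\}$. The Lipschitz constant of $\ell^t$ is one for every $t$, so it does not improve with the iterations.

Now compare the starts $k\omega$ and $k\omega+\gamma$. The first is solved in $k$ steps. The second has residual $\min\{\omega,\gamma\}$ at that time, but is solved $\lceil\gamma/\omega\rceil$ steps later. A prediction error can thus cause a large extra residual briefly, or a small one for a long time. Our bounds rest on this tradeoff.

### 3.2 Architecture

As in [1], we assume $\|\theta\|\le B$ on $\Theta$ and use a fixed architecture

$$h_w(\theta)=W_L\phi(W_{L-1}\cdots\phi(W_1\theta)),$$

where $\phi$ is the ReLU. Let $\bar h$ be the largest number of outputs of a layer. Put $P(w)=\prod_l\|W_l\|_2$ and $\rho_l=\|W_l\|_F/\|W_l\|_2$. The complexity in (1) is $c=B^2L^2\bar h\log(L\bar h)P(w)^2\sum_l\rho_l^2$. We use

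$$\chi(w)=BP(w)\sqrt{\bar h}\left(\rho_1+\sqrt{\log(eL)\log(e\bar h)}\sum_{l=2}^L\rho_l\right),$$

with $\chi(w)=0$ if a layer vanishes. By Cauchy–Schwarz, $\chi(w)^2\le Cc\log(eL)/L$ whenever $L\bar h\ge2$. For one layer, $\chi(w)=B\sqrt p\,\|W_1\|_F$.

For $D>0$, let $\mathcal W_D$ be the set of weights with $r_\theta(h_w(\theta))\le D$ for all $\theta\in\Theta$. This is the distance assumption of [1].

## 4 Generalization bounds

### 4.1 Preliminaries

**Transfer constants.** For $0\le k\le t$, we call $\lambda>0$ a *$(k,t)$-transfer constant* if

$$\ell^t_\theta(y)\le\ell^k_\theta(z)+\lambda\|y-z\|\qquad\text{for all }y,z,\theta.\tag{2}$$

When $t>k$, it can be much smaller than the Lipschitz constant of either residual.

**Penalized residual.** For $\lambda,M>0$, define

$$e^t_\theta(z)=\sup_y\big\{\min\{\ell^t_\theta(y),M\}-\lambda\|y-z\|\big\}.$$

This is the classical Lipschitz envelope of the truncated residual. It is $\lambda$-Lipschitz and satisfies $\min\{\ell^t_\theta,M\}\le e^t_\theta\le M$.

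### 4.2 The main bound

We first state a uniform deviation estimate. It allows values in a Hilbert space so that it also applies to entire residual curves.

**Lemma 1.** *There is an absolute constant $K$ with the following property. Let the maps $\Phi_\theta$, from $\mathbf R^p$ to a separable Hilbert space, be $\lambda$-Lipschitz and bounded in norm by $M$. For $\delta\in(0,1)$, with probability at least $1-\delta$, every $w$ satisfies*

$$\Big\|\mathbf E\,\Phi_\theta(h_w(\theta))-\frac1N\sum_{i=1}^N\Phi_{\theta_i}(h_w(\theta_i))\Big\|\le K\,\frac{\lambda\chi(w)+M\sqrt{\log(2/\delta)}}{\sqrt N}.$$

The proof is in Appendix A.1.

**Theorem 2.** *Let the operators be arbitrary, and fix $t\ge0$ and $\lambda,M>0$. With probability at least $1-\delta$, every $w$ with $\sup_\theta\ell^t_\theta(h_w(\theta))\le M$ satisfies*

$$R^t(w)\le\frac1N\sum_{i=1}^Ne^t_{\theta_i}(h_w(\theta_i))+K\,\frac{\lambda\chi(w)+M\sqrt{\log(2/\delta)}}{\sqrt N}.$$

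*The empirical term is at most*

- *(a) $\hat R^t_\gamma(w)$, if $\lambda=M/\gamma$;*
- *(b) $\hat R^k(w)$, if $\lambda$ is a $(k,t)$-transfer constant.*

*Proof.* Apply Lemma 1 to $e^t_\theta$. In case (a), points with $\|y-z\|>\gamma$ contribute negative values to the supremum, so $e_\theta^t(z)\le\sup_{\|y-z\|\le\gamma}\ell^t_\theta(y)$. In case (b), inequality (2) gives $e^t_\theta\le\ell^k_\theta$. ∎

Part (a) with $M=C_{\gamma/2}(t)$ implies (1), and removes its $\log(LN)$ term. The improved rates come from part (b).

### 4.3 Bounding the transfer constant

**Theorem 3.** *Suppose all $T_\theta$ belong to one class of Table 1, and fix $0\le k\le t$. With probability at least $1-\delta$, every $w\in\mathcal W_D$ satisfies*

$$R^t(w)-\hat R^k(w)\le\min\left\{K\,\frac{\lambda_{k,t}\,\chi(w)+\lambda_{0,t}D\sqrt{\log(2/\delta)}}{\sqrt N},\ \ \lambda_{0,t}D\right\}.\tag{3}$$

*Proof.* The four subsections below show that $\lambda_{k,t}$ satisfies (2). Taking $k=0$ and a fixed point $z$ in (2) gives $\ell^t_\theta\le\lambda_{0,t}r_\theta$. This proves the second bound. The first is Theorem 2(b) with $M=\lambda_{0,t}D$. ∎

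The operators in all four classes are non-expansive, that is, $1$-Lipschitz. Hence $\ell^t(z)$ is nonincreasing in $t$ and $2$-Lipschitz in $z$.

#### 4.3.1 Contractive operators

Here $T$ is $\beta$-Lipschitz with $\beta\in(0,1)$. Then $\ell^t$ is $2\beta^t$-Lipschitz and $\ell^t\le\ell^k$, which gives (2).

#### 4.3.2 Linearly convergent operators

Here $T$ is non-expansive and $r(Tx)\le\beta r(x)$ for all $x$, with $\beta\in(0,1)$. From $r(x)\le\ell^0(x)+r(Tx)$ we get $r\le\ell^0/(1-\beta)$. Since also $\ell^0\le2r$,

$$\ell^t\le a\,\ell^k,\qquad a=\min\Big\{1,\frac{2\beta^{t-k}}{1-\beta}\Big\}.$$

Therefore $\ell^t(y)\le a\ell^k(y)\le\ell^k(z)+2a\|y-z\|$, which gives (2).

#### 4.3.3 Averaged operators

Here $T=(1-\alpha)I+\alpha S$, with $S$ non-expansive and $\alpha\in(0,1)$.

**Lemma 4.** *For all $y,z$,*

$$\sum_{s=0}^\infty\big(\ell^s(y)-\ell^s(z)\big)^2\le\kappa\|y-z\|^2.$$

*Consequently, $\sqrt{\kappa/(t-k+1)}$ is a $(k,t)$-transfer constant.*

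*Proof.* Averagedness is equivalent to

$$\|(y-Ty)-(z-Tz)\|^2\le\kappa\big(\|y-z\|^2-\|Ty-Tz\|^2\big)$$

for all $y,z$ [11, Proposition 4.35]. Sum this along the two orbits and use the reverse triangle inequality to get the first claim. It follows that some $s\in\{k,\dots,t\}$ has $\ell^s(y)-\ell^s(z)\le\sqrt{\kappa/(t-k+1)}\,\|y-z\|$. Finally, $\ell^t(y)\le\ell^s(y)$ and $\ell^s(z)\le\ell^k(z)$. ∎

The lemma also controls all step counts at once, with no union bound over $t$.

**Theorem 5.** *Let all $T_\theta$ be $\alpha$-averaged, and put*

$$\mathcal E(w)=K\big(\chi(w)+D\sqrt{\log(2/\delta)}\big)/\sqrt N.$$

*With probability at least $1-\delta$, every $w\in\mathcal W_D$ satisfies*

$$\sum_{t=0}^\infty\big(R^t(w)-\hat R^t(w)\big)^2\le\kappa\,\mathcal E(w)^2.$$

*Proof.* By Lemma 4, the map $z\mapsto(\ell^t_\theta(z))_{t\ge0}$ is $\sqrt\kappa$-Lipschitz into the square-summable sequences. Comparison with a fixed point bounds its norm by $\sqrt\kappa\,r_\theta(z)$. Compose it with the projection onto the ball of radius $\sqrt\kappa D$. This keeps the Lipschitz bound and leaves its values at $h_w(\theta)$ unchanged for $w\in\mathcal W_D$. Now apply Lemma 1. ∎

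#### 4.3.4 Proximal gradient operators

Here $T=\operatorname{prox}_{\eta g}\circ(I-\eta\nabla f)$, where $f$ is convex with $(1/\eta)$-Lipschitz gradient and $g$ is closed, convex, and proper. This class includes gradient descent and the proximal point method.

**Lemma 6.** *For these operators, $4/(t-k+1)$ is a $(k,t)$-transfer constant.*

*Proof.* If $t-k\le1$, the constant $2$ suffices. Otherwise, rescale so that $\eta=1$, and put $F=f+g$ and $m=t-k-1\ge1$. For $x^+=Tx$, define

$$q(x)=(I-\nabla f)(x)-(I-\nabla f)(x^+)\in\partial F(x^+).$$

Both $I-\nabla f$ and $\operatorname{prox}_g$ are non-expansive, so $\ell^1(x)\le\|q(x)\|\le\ell^0(x)$. Smoothness and convexity give, for every $u$,

$$\begin{aligned}
f(x^+)&\le f(x)+\langle\nabla f(x^+),x^+-x\rangle-\tfrac12\|\nabla f(x^+)-\nabla f(x)\|^2,\\
f(x)&\le f(u)+\langle\nabla f(x),x-u\rangle,\\
g(x^+)&\le g(u)+\langle x-x^+-\nabla f(x),x^+-u\rangle.
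\end{aligned}$$

Their sum is

$$F(x^+)-F(u)+\tfrac12\|q(x)\|^2\le\tfrac12\|x-u\|^2-\tfrac12\|x^+-u\|^2.\tag{4}$$

Let $x_s=T^{k+1+s}y$ and $a=\ell^t(y)$. Then $a\le\|q(x_s)\|\le\|x_s-x_{s+1}\|$ for $s<m$. Taking $x=u=x_s$ in (4) shows $F(x_{s+1})\le F(x_s)-a^2$. Hence $F(x_s)\ge F(x_m)+(m-s)a^2$.

Now take $u=T^{k+1}z$ and sum (4) over $x=x_0,\dots,x_{m-1}$:

$$m\big(F(x_m)-F(u)\big)+\tfrac12m^2a^2\le\tfrac12\|y-z\|^2-\tfrac12\|x_m-u\|^2.$$

The subgradient $q(T^kz)\in\partial F(u)$ gives $F(x_m)-F(u)\ge-\ell^k(z)\|x_m-u\|$. Maximizing over $\|x_m-u\|$ yields

$$m^2a^2\le m^2\ell^k(z)^2+\|y-z\|^2.$$

Thus $1/m$ is a transfer constant, and $1/m\le4/(m+2)$. ∎

## 5 Choosing the number of steps

### 5.1 Bounds for $t$ evaluation steps

**Extra iterations.** The residual curves are nonincreasing, so

$$R^s-\hat R^s\ge R^t-\hat R^k\qquad(k\le s\le t).\tag{5}$$

On the event of Theorem 5, it follows that $R^t\le\hat R^k+\lambda_{k,t}\mathcal E$ for all $k\le t$ simultaneously. Both step counts may therefore be chosen from the data. The test residual comes within $\eta$ of $\hat R^k$ after at most $\kappa\mathcal E^2/\eta^2$ extra steps, a number that decays as $1/N$.

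**Regression loss.** In each of the four classes, $\ell^t_\theta(z)\le\lambda_{0,t-k}\,r_\theta(T^k_\theta z)$. Apply Lemma 1 to the $1$-Lipschitz function $\min\{r_\theta(T_\theta^kz),D\}$. For fixed $k$, with probability at least $1-\delta$, all $w\in\mathcal W_D$ and $t\ge k$ satisfy

$$R^t(w)\le\lambda_{0,t-k}\Big(\frac1N\sum_{i=1}^Nr_{\theta_i}\big(T^k_{\theta_i}h_w(\theta_i)\big)+\mathcal E(w)\Big).$$

The average is at most the empirical regression loss of [1]. So the distance-based bounds of [1] also hold at rate $N^{-1/2}$, with no margin.

### 5.2 Matching lower bounds

**Theorem 7.** *Fix a class in Table 1, with $\alpha\ge1/2$ in the averaged case. There is a constant $c_0>0$, depending only on $\alpha$ or $\beta$, with the following property. Let $t\ge k\ge2$, $N\ge p\ge4t+8$, and $B,D,\chi_0>0$. Then there are a finite set $\Theta$ in a Euclidean ball of radius $B$ about the origin, a distribution $Q$ on $\Theta$, and operators on $\mathbf R^p$ from the class, such that for every training set some one-layer network $w\in\mathcal W_D$ with $\chi(w)\le\chi_0$ satisfies*

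$$R^t(w)-\hat R^k(w)\ge c_0\min\Big\{\frac{\lambda_{k,t}\,\chi_0}{\sqrt N},\ \lambda_{0,t}D\Big\}.$$

*For the three classes other than the averaged one, $N\ge p\ge16$ suffices and $\hat R^k(w)=0$.*

The proof is in Appendix A.2. The bound matches (3) apart from the confidence term. Since $\lambda_{0,t}\le\lambda_{k,t}$, that term is dominated when $\delta$ is fixed and $D\le\chi_0$. This establishes Table 1.

Taking $D=\chi_0$ gives two further conclusions. First, by (5), Theorem 5 is sharp: a constant fraction of its bound can be attained on a prescribed window $\{k,\dots,t\}$, even on a single step. Second, for linearly convergent operators with $t=k$ and $N\ge\beta^{-2k}$, the gap can have order $\chi_0/\sqrt N$. For contractions it is smaller by a factor $\beta^k$.

Theorem 7 concerns bounds that are uniform over the weights and over an operator class. It shows that the factor $\sqrt p$ in $\chi$ is necessary. We do not claim that the depth dependence of $\chi$ is optimal, or that a particular training method attains the worst case.

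## Appendix A. Proofs

### A.1 Proof of Lemma 1

For a bounded set $\mathcal X$ of matrices, let $\mathcal G(\mathcal X)=\mathbf E\sup_{X\in\mathcal X}\langle G,X\rangle$, where $G$ has independent standard normal entries. Besides symmetrization and the bounded differences inequality, we use three standard facts [17, Sections 5.2, 7.2, and 8.6].

- *Gaussian concentration.* A $b$-Lipschitz function of $G$ exceeds its mean by $u$ with probability at most $e^{-u^2/(2b^2)}$.
- *Sudakov–Fernique.* A map that is $1$-Lipschitz in the Frobenius norm does not increase $\mathcal G$.
- *Talagrand's comparison.* If $0\in\mathcal X$, $U_0=0$, and each increment $U_X-U_{X'}$ has subgaussian norm at most $\lambda\|X-X'\|_F$, then $\mathbf E\sup_X|U_X|\le C\lambda\mathcal G(\mathcal X)$.

**Normalized networks.** Fix the sample and positive integers $n=(n_1,\dots,n_L)$. Consider networks with $\|W_l\|_2\le1$ and $\|W_l\|_F\le n_l$. Let $\mathcal X_l$ be the set of their layer-$l$ preactivation matrices, with one column per sample. These matrices have Frobenius norm at most $b=B\sqrt N$. We claim that

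$$\mathcal G(\mathcal X_L)\le Cb\,\Gamma(n),\qquad\Gamma(n)=\sqrt{\bar h}\Big(n_1+\sqrt{\log(eL)\log(e\bar h)}\sum_{l\ge2}n_l\Big).\tag{6}$$

If $X_0$ is the input matrix, then $\mathcal G(\mathcal X_1)\le n_1\mathbf E\|GX_0^T\|_F\le n_1b\sqrt{\bar h}$.

For $l\ge2$, put

$$Z(V)=\sup_{X\in\mathcal X_{l-1}}\langle G,V\phi(X)\rangle,\qquad\mu=\mathcal G(\mathcal X_{l-1}).$$

The function $Z$ is nonnegative and sublinear in $V$. For fixed $V$ with $\|V\|_2\le1$, it is $b$-Lipschitz in $G$, and its mean is at most $\mu$ by Sudakov–Fernique.

Let $\eta=1/(2L)$, and let $\mathcal B_r$ be the set of matrices of the shape of $W_l$ with rank at most $r$ and spectral norm at most one. Each is a product of two matrices of spectral norm at most one, having at most $\bar hr$ entries each. Taking $(\eta/4)$-nets for the two factors gives a spectral-norm $(\eta/2)$-net $\mathcal N_r\subset\mathcal B_r$ with

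$$\log|\mathcal N_r|\le Hr,\qquad H=2\bar h\log(1+8/\eta).$$

The approximation error has rank at most $2r$, so it equals $(\eta/2)(V'+V'')$ for some $V',V''\in\mathcal B_r$. Sublinearity gives $(1-\eta)\sup_{\mathcal B_r}Z\le\max_{\mathcal N_r}Z$.

Define $Y=\max_r\max_{V\in\mathcal N_r}(Z(V)-\mu)_+/\sqrt r$. Concentration and a union bound give

$$\mathbf P\big(Y>b(\sqrt{2H}+u)\big)\le\sum_{r\ge1}e^{-ru^2/2},$$

so $\mathbf EY\le Cb\sqrt H$.

A matrix $V$ with singular values $1\ge s_1\ge s_2\ge\cdots$ can be written as $\sum_r(s_r-s_{r+1})V_r$ with $V_r\in\mathcal B_r$. Therefore

$$(1-\eta)Z(V)\le\mu+Y\sum_rs_r\big(\sqrt r-\sqrt{r-1}\big)\le\mu+Y\|V\|_F\sqrt{\log(e\bar h)},$$

where the last step is Cauchy–Schwarz. Taking the supremum and the expectation gives

$$(1-\eta)\,\mathcal G(\mathcal X_l)\le\mathcal G(\mathcal X_{l-1})+Cb\,n_l\sqrt{\bar h\log(eL)\log(e\bar h)}.$$

Since $(1-\eta)^{-L}\le2$, this proves (6).

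**One class of weights.** Put $\Psi_\theta=\Phi_\theta-\Phi_\theta(0)$. For $j\in\mathbf Z$, consider the weights with $\lambda BP(w)\le2^jM$ and $\rho_l\le n_l$ for all $l$. Let $S_{j,n}$ be the supremum over these weights of the deviation in the lemma, with $\Psi$ in place of $\Phi$. By homogeneity, their output matrices lie in $(2^jM/(\lambda B))\mathcal X_L$.

Let $g_i$ be independent standard normals and let $v_i$ be vectors in the Hilbert space. Diagonalizing their Gram matrix and applying Jensen's inequality gives

$$\mathbf E\exp\Big(\frac{\|\sum_ig_iv_i\|^2}{4\sum_i\|v_i\|^2}\Big)\le\sqrt2.$$

Hence the process $U_X=\|\sum_ig_i\Psi_{\theta_i}(x_i)\|$, where $x_i$ are the columns of $X$, has increments of subgaussian norm at most $C\lambda\|X-X'\|_F$. Symmetrization, Talagrand's comparison, and (6) yield

$$\mathbf ES_{j,n}\le\frac CN\,\mathbf E\sup_XU_X\le\frac{C\,2^jM\,\Gamma(n)}{\sqrt N}.$$

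**All weights.** On this class, $\|\Psi_\theta(h_w(\theta))\|\le M\min\{2,2^j\}$. Apply the bounded differences inequality with failure probability $(\delta/6)2^{-|j|-\sum_ln_l}$. These probabilities sum to $\delta/2$. Outside the failure events, all $j,n$ satisfy

$$\begin{aligned}\sqrt N\,S_{j,n}&\le C2^jM\Gamma(n)+CM\min\{1,2^j\}\sqrt{\log(2/\delta)+|j|+\textstyle\sum_ln_l}\\&\le C2^jM\Gamma(n)+CM\sqrt{\log(2/\delta)}.\end{aligned}$$

The second line uses $\min\{1,2^j\}\sqrt{|j|}\le1+2^j$ and $1\le\sum_ln_l\le\Gamma(n)$.

Given $w$ with $P(w)>0$, take $n_l=\lceil\rho_l\rceil\le2\rho_l$ and the least admissible $j$. Then $2^jM\Gamma(n)\le4\lambda\chi(w)$. If $P(w)=0$, the $\Psi$ term vanishes.

Finally, the deviation of the sample mean of $\Phi_\theta(0)$ has expected norm at most $M/\sqrt N$. By bounded differences, its norm is at most $CM\sqrt{\log(2/\delta)/N}$ with probability $1-\delta/2$. Adding the two deviations proves the lemma. ∎

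### A.2 Proof of Theorem 7

The main task is to build an operator that makes a prescribed set of starts fast and another prescribed set slow.

**Lemma 8.** *For each class in Theorem 7 there are $c_1,c_2>0$, depending only on $\alpha$ or $\beta$, with the following property. Let $t\ge k\ge2$ and $0<\lambda_{k,t}\varepsilon\le c_1\lambda_{0,t}D$. Let $V_0,V_1\subset\mathbf R^q$ be disjoint, finite, and nonempty. Suppose that all their vectors have norm $\varepsilon$, and that distinct vectors have inner product at most $\varepsilon^2/2$.*

*Then there are a number $\omega\ge c_2\lambda_{k,t}\varepsilon$ and an operator of the class on $\mathbf R^q\times\mathbf R^{q'}$ such that*

$$r(v,0)\le D\ \text{ on }V_0\cup V_1,\qquad\ell^k(v,0)\le\omega/4\ \text{ on }V_0,\qquad\ell^t(v,0)\ge\omega\ \text{ on }V_1.$$

*In the averaged case $q'\le2t+3$. In the other cases $q'\le2$, and $\ell^k(v,0)=0$ on $V_0$.*

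**The lemma implies the theorem.** Set

$$\varepsilon=\min\Big\{\frac{\chi_0}{14\sqrt N},\frac{c_1\lambda_{0,t}D}{\lambda_{k,t}}\Big\},\qquad q=\lfloor p/2\rfloor,\qquad b=\lfloor p/16\rfloor.$$

By Hoeffding's inequality, at most a fraction $e^{-q/8}$ of the cube $\{\pm\varepsilon/\sqrt q\}^q$ has inner product above $\varepsilon^2/2$ with a given member. Since $2^b\le e^{q/8}$, greedy selection gives vectors $v_y$, indexed by $y\in\{0,1\}^b$, with the separation required in Lemma 8.

For $i\le b$, let $T_i$ be the operator of Lemma 8 for $V_0=\{v_y:y_i=0\}$ and $V_1=\{v_y:y_i=1\}$. The constructions below give the same $\omega$ for every $i$. Pad the operators to $\mathbf R^p$ with coordinates that are mapped to zero, which preserves each class.

Let $J=\lceil2N/b\rceil\le96N/p$. Take $Q$ uniform on the $Jb\ge2N$ parameters

$$\theta_{a,i}=\frac B{\sqrt2}(e_a,e_i)\in\mathbf R^J\times\mathbf R^b,\qquad T_{\theta_{a,i}}=T_i,$$

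where $e_a,e_i$ are standard basis vectors. Given a training set, let $y(a)_i=1$ exactly when $\theta_{a,i}$ is absent from it. Let column $a\le J$ of $W_1$ be $(\sqrt2/B)(v_{y(a)},0)$, and let the last $b$ columns vanish.

Then $h_w(\theta_{a,i})=(v_{y(a)},0)$, so $w\in\mathcal W_D$. Also $\chi(w)=\varepsilon\sqrt{2pJ}\le14\varepsilon\sqrt N\le\chi_0$. We have $\hat R^k(w)\le\omega/4$, and $R^t(w)\ge\omega/2$ because at least half of the parameters are unseen. The gap is at least $c_2\lambda_{k,t}\varepsilon/4$, as required. ∎

It remains to prove Lemma 8. Write $m=t-k+1$. Distinct vectors of $V_0\cup V_1$ are at least $\varepsilon$ apart, and the hypothesis implies $\varepsilon\le c_1D$. Each class is invariant under translation of the coordinates, so the auxiliary coordinates may start at any value that does not depend on $v$.

#### Contractive case

For $u\in\mathbf R$, let

$$f(v,u)=\big(\operatorname{dist}(v,V_0\cup\{0\})^2+u^2\big)^{1/2}.$$

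This function is $1$-Lipschitz, and $f(0,u)=|u|$. Moreover, $f(v,0)$ equals $0$ on $V_0$ and $\varepsilon$ on $V_1$. The map $T(v,u)=(0,\beta f(v,u))$ is $\beta$-contractive and fixes the origin. Starts in $V_0$ reach the origin in one step. Starts in $V_1$ have $\ell^t=\omega:=(1-\beta)\beta^t\varepsilon$. We can take $c_1=1$.

#### Linearly convergent case

The hypothesis reads $\varepsilon\le c_1\beta^kD$. Keep $f=f(v,u)$, put $A=\varepsilon/\beta$ and $\bar x=\min\{x_+,A\}$, and define

$$T(v,u,x)=\Big(0,\ \min\big\{f,\ \beta\sqrt{f^2+\bar x^2}\big\},\ \beta(x-A)_+\Big).$$

The middle coordinate is $1$-Lipschitz in $(f,\bar x)$. The map $x\mapsto(\bar x,(x-A)_+)$ is $1$-Lipschitz and vanishes at zero. Hence $T$ is non-expansive and $\|Tz\|\le\beta\|z\|$, so it belongs to the class.

Define $x_k=0$ and $x_s=A+x_{s+1}/\beta$ for $s<k$, and start from $(v,0,x_0)$. Since $x_0\le\varepsilon\beta^{-k}/(1-\beta)$, the start is within $D$ of the origin if $c_1=(1-\beta)/2$.

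During the first $k$ steps, $\bar x=A$ and the minimum equals $f$. So iterate $k$ is the origin for $v\in V_0$, and is $(0,\varepsilon,0)$ for $v\in V_1$. After that, each step multiplies the iterate by $\beta$. Take $\omega=(1-\beta)\beta^{t-k}\varepsilon$.

#### Proximal gradient case

Let $\mathcal C=\operatorname{conv}V_1$, $\omega=\varepsilon/(4(m+1))$, and $X=(t+1)\omega$. Take $T=\operatorname{prox}_g$, where

$$g(v,x)=\begin{cases}\omega(X-x)_+&\text{if }x\ge\operatorname{dist}(v,\mathcal C),\\+\infty&\text{otherwise.}\end{cases}$$

On the domain of $g$, the operator keeps $v$ and increases $x$ by $\min\{\omega,(X-x)_+\}$. Thus $\ell^t(v,0)=\omega$ on $V_1$.

For $v\in V_0$, we have $\langle v,v-v'\rangle\ge\varepsilon^2/2$ for all $v'\in\mathcal C$, so $\rho=\operatorname{dist}(v,\mathcal C)\ge\varepsilon/2$. The last coordinate of $T(v,0)$ minimizes

$$\omega(X-x)_++\tfrac12x^2+\tfrac12(\rho-x)_+^2$$

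over $x\ge0$. This function strictly decreases on $[0,\rho/2]$, so that coordinate is at least $\varepsilon/4=(m+1)\omega$. After $k-1$ more steps it is at least $X$, because $m+k=t+1$. Hence $\ell^k(v,0)=0$.

For every $v\in V_0\cup V_1$, the point $(v,\max\{X,2\varepsilon\})$ is fixed. The hypothesis gives $X\le c_1D/4$, so $c_1=1/2$ suffices.

#### Averaged case

We construct a $1/2$-averaged operator, which is $\alpha$-averaged for every $\alpha\ge1/2$. The hypothesis reads $\varepsilon\sqrt{(t+1)/m}\le c_1D$.

Define the *slack* of two prescribed steps $z\to z^+$ and $y\to y^+$ as

$$\big\langle(z-z^+)-(y-y^+),\ z^+-y^+\big\rangle.$$

Slack is additive over orthogonal blocks of coordinates. Call a family of steps *compatible* if all its slacks are nonnegative. The identity

$$\|(2z^+-z)-(2y^+-y)\|^2=\|z-y\|^2-4\cdot\text{slack}$$

shows that $z\mapsto2z^+-z$ is then well defined and non-expansive. By Kirszbraun's theorem, a non-expansive map on a subset of a Hilbert space extends non-expansively to the whole space. So every compatible family is realized by a $1/2$-averaged operator.

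**Step 1: two orbits that separate late.** Let $n=\lceil\sqrt m\,\rceil$ and $k_0=(k-1-n)_+$. Identify $\mathbf R^2$ with $\mathbf C$, and define

$$x_s=(k-1-s)_++(k_0-s)_+,\qquad u_s=n(1+\mathrm i/n)^{-(s-k_0)_+},$$

$$a^0_s=(x_s,0),\qquad a^1_s=(x_s,u_s).$$

We check that the steps of these two sequences are compatible. The $x$-steps have length $2$ for $s<k_0$, then length $1$, and length $0$ from $s=k-1$ on. Both $x_s$ and these lengths are nonincreasing, so all $x$-slacks are nonnegative.

For $s\ge k_0$ we have $u_s-u_{s+1}=(\mathrm i/n)u_{s+1}$. This vector has length at most one and is orthogonal to $u_{s+1}$. Since multiplication by $\mathrm i$ is skew-symmetric, the $u$-slack vanishes except between a step $s<k_0$ of $a^1$ and a step $s'=k_0+j$ of $a^1$ with $j\ge0$. For such a pair, writing $\Delta=u_{s'}-u_{s'+1}$, it equals

$$\langle\Delta,u_{s'+1}-u_0\rangle=-\langle\Delta,u_0\rangle.$$

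The first expression is at least $-(j+1)$, and the second is at least $-n$. In this situation $k-1-k_0=n$, so the $x$-slack is at least $x_{k_0}-x_{k_0+j+1}=\min\{j+1,n\}$. The total slack is therefore nonnegative.

All steps have length at most $2$, and

$$\|a^1_0-a^0_0\|=n,\qquad a^0_{k-1}=a^0_k,\qquad\|a^1_{t-1}-a^1_t\|=(1+n^{-2})^{-(t-k_0)/2}\ge e^{-1}.\tag{7}$$

The last inequality uses $t-k_0\le m+n\le2n^2$.

**Step 2: moving the orbits into a ball.** These orbits travel a distance of order $k$, which would give the wrong dependence on $D$. To correct this, let $\xi$ be a feature map of the Gaussian kernel, so that $\langle\xi(x),\xi(y)\rangle=e^{-\|x-y\|^2/2}$.

**Lemma 9.** *Let the steps $x\to x^+$ form a compatible family with lengths at most $\sigma<1$. Then the steps*

$$\rho\,\xi(x)\ \to\ \rho\,(1-\sigma^2)\,e^{-\|x-x^+\|^2/2}\,\xi(x^+),\qquad\rho\ge0,$$

*also form a compatible family.*

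*Proof.* Put $\nu=1/(1-\sigma^2)$. Take two original steps $x\to x^+$ and $y\to y^+$, and let $g=x-x^+$, $g'=y-y^+$, and $\Delta=x^+-y^+$. Write the new endpoints as $R\,\xi(x^+)$ and $R'\xi(y^+)$. The new starting points are then $R\nu e^{\|g\|^2/2}\xi(x)$ and $R'\nu e^{\|g'\|^2/2}\xi(y)$. Expanding the inner products, the new slack is

$$(\nu-1)(R^2+R'^2)-RR'\,\tau\big(\nu e^{-\langle g,\Delta\rangle}+\nu e^{\langle g',\Delta\rangle}-2\big),\qquad\tau=e^{-\|\Delta\|^2/2}.$$

Compatibility gives $\langle g',\Delta\rangle\le\langle g,\Delta\rangle$. The two exponentials therefore sum to at most

$$2\cosh\langle g,\Delta\rangle\le2e^{\sigma^2\|\Delta\|^2/2}=2\tau^{-\sigma^2}.$$

By concavity, $\nu\tau^{1/\nu}-\tau\le\nu-1$. Since $1-\sigma^2=1/\nu$, the slack is at least $(\nu-1)(R-R')^2\ge0$. ∎

Take $\sigma=1/(40\sqrt{t+1})$, and apply Lemma 9 to the sequences $(\sigma/2)a^y_s$ for $y\in\{0,1\}$. Starting from radius one, we obtain orbits

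$$b^y_s=\rho^y_s\,\xi(\sigma a^y_s/2),\qquad0\le s\le t,$$

whose radii satisfy $1\ge\rho_s^y\ge1-\frac32t\sigma^2\ge0.9$. Their steps are compatible with each other and with the step $0\to0$. On their span $E$, which has dimension at most $2t+2$, they are realized by a $1/2$-averaged map $S$ with $S0=0$.

We always have $\|\xi(x)-\xi(y)\|\le\|x-y\|$. For $\|x-y\|\le1$, we also have

$$\|\rho\xi(x)-\rho'\xi(y)\|^2\ge2\rho\rho'\big(1-e^{-\|x-y\|^2/2}\big)\ge\rho\rho'\|x-y\|^2/2.$$

Thus (7) gives

$$\|b^1_0-b^0_0\|\le\frac{\sigma n}2,\qquad\|b^0_{k-1}-b^0_k\|\le\sigma^2\le\frac\sigma{40},\qquad\|b^1_{t-1}-b^1_t\|\ge\frac{0.9\,\sigma}{2e\sqrt2}\ge\frac\sigma{10}.\tag{8}$$

**Step 3: sending each start to its orbit.** Suppose first that $\varepsilon=\sigma n$, which is at most one. On $\mathbf R^q\times E\times\mathbf R$, prescribe two kinds of steps:

$$\begin{aligned}(v,\,b^0_0,\,9)&\to(v/2,\,b^y_0,\,3)&&\text{for }v\in V_y,\ y\in\{0,1\},\\(v/2,\,b,\,x)&\to(v/2,\,Sb,\,0)&&\text{for }v\in V_0\cup V_1,\ \|b\|\le1,\ x\in\{0,3\}.\end{aligned}$$

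There are three types of pairs to check.

- Two distinct steps of the first kind have slack $\|v-v'\|^2/4-\|b^y_0-b^{y'}_0\|^2$, which is nonnegative by (8).
- Two steps of the second kind have nonnegative slack because $S$ is $1/2$-averaged.
- For one step of each kind, the first block contributes $\langle v,v-v'\rangle/4\ge0$. The second contributes at least $-8$, because all its points lie in the unit ball. The third contributes $3(6-x)\ge9$.

The family is therefore realized by a $1/2$-averaged operator. It fixes $(v/2,0,0)$, which is within distance $10$ of the start $(v,b^0_0,9)$. For $v\in V_y$ and $2\le s\le t+1$, iterate $s$ is $(v/2,b^y_{s-1},0)$. By (8), we get $\ell^k\le\sigma/40$ on $V_0$ and $\ell^t\ge\sigma/10$ on $V_1$.

For general $\varepsilon$, dilate the construction by $\varepsilon/(\sigma n)$. Then

$$\omega=\frac{\varepsilon}{10n}\ge\frac{\varepsilon}{20\sqrt m},$$

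and the distance from each start to a fixed point is at most $400\,\varepsilon\sqrt{(t+1)/m}$. Taking $c_1=1/400$ completes the proof of Lemma 8. ∎
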